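# THE STEADY-STATE BIT-RATE OF GAUSSIAN REGRESSION OVER ADAPTIVE NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many bits a network must keep exchanging, while its environment is at rest, in order to remain adaptive. The $N$ agents share randomness and observe Gaussian regression data, well conditioned and of comparable quality, about a common $M$-dimensional model. Within $n$ iterations of any change, they must reach an error that is, up to a constant, $G$ times smaller than that of a lone agent. We take $G\le N$ above $\log N$ and a fixed constant, and $n$ at least of order $M$ plus propagation and logarithmic terms. Let $V=\min\{G,G^2/M\}$. When $V\ge\log N$, every strategy, however interactive, needs order $V/n$ bits per iteration over the whole network, counting information carried by timing. An explicit strategy attains this rate within a factor of order $\log(2+D)$ on every connected undirected graph of diameter $D$. For smaller $V$ the optimal rate falls exponentially, and we find the order of the exponent when $D$ is bounded. In particular, the steady-state cost of one adaptation time does not grow with the dimension.

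**Index Terms—** Adaptive networks, distributed regression, communication constraints, fundamental limits, bit allocation.

## 1. INTRODUCTION AND RELATED WORK

An adaptive network never stops communicating. Its agents use a constant step-size because the model behind their data may change at any moment [1], and so they keep exchanging estimates long after they have converged. If the model were known to be fixed, they could learn it at a vanishing bit-rate. The bits spent in steady state therefore buy the ability to react to a change.

Much work has gone into reducing this expense. Carpentiero, Matta and Sayed [2, 3] analyzed the ACTC (Adapt-Compress-Then-Combine) strategy for linear regression. They bounded its steady-state error by the uncompressed error plus a *compression loss*, and used the bound to divide a bit budget among the agents. With variable-rate quantizers and error feedback, the uncompressed performance is recovered for small step-sizes at a bounded steady-state rate [4, 5]. Recent work treats exact diffusion [6] and time-varying parameters [7]. These are analyses of particular algorithms, and they leave open how small the steady-state rate can be.

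A natural guess is the following. Coding every entry at every iteration takes at least $NM$ bits per iteration. With local updates [8], one exchange per adaptation time $n$ suffices, which gives order $NM/n$. Since one estimate of centralized accuracy costs order $NM$ bits [9], this might seem final. We show that it is too large by a factor of order $M$ at least, up to a network factor, and by much more in high dimension.

The reason is that a network at rest only has to *verify* its estimate. Synchronizing only when a monitored condition fails is an established idea [10, 11], as is censoring in change detection [12]. It is also known that distributed testing of a Gaussian mean is cheaper than estimating it [13–16]. Our two test statistics are taken from [13–15], and $V$ is the number of one-bit agents that the threshold of [14, 15] calls for. Those testing results concern one round of fixed-length messages, a known null and constant error probabilities. An adaptive network can interact and exploit silence. Its null is its own noisy estimate, and an unchecked false alarm costs it $NM$ bits.

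Our contributions hold under the Gaussian, common-model assumptions of Sec. 2. They are as follows: i) we prove a lower bound on the steady-state rate of all adaptive strategies, building on the Hellinger decomposition of [9, 17]; ii) we construct a strategy that tracks every bounded trajectory and meets this bound, up to a network factor and to constants (including one in an exponent), while paying $NM$ bits, up to a logarithm, for each change that actually occurs; and iii) we deduce the best accuracy that a given budget can buy on networks of bounded diameter.

**Notation.** Logarithms are natural. The symbols $c,C$ denote positive constants that may change from line to line and depend only on the parameters $\kappa$ and $A$ introduced below. We write $a\asymp b$ when $cb\le a\le Cb$. The standard Gaussian tail function is $\bar\Phi$, and $H$ denotes entropy. Matrix inequalities are in the positive semidefinite order.

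## 2. BACKGROUND

At times $i=1,2,\dots$, agent $k\in\{1,\dots,N\}$ observes a regressor $u_{k,i}\in\mathbb R^M$ and the response
$$d_{k,i}=u_{k,i}^\top w_i^o+v_{k,i}.\tag{1}$$
The trajectory $\{w_i^o\}$ is deterministic and unknown, and $\|w_i^o\|\le L$.

**Assumption 1 (Gaussian Data).** *The variables $u_{k,i}\sim\mathcal N(0,R_{u,k})$ and $v_{k,i}\sim\mathcal N(0,\sigma_{v,k}^2)$ are all independent, and*
$$\lambda I_M\le R_{u,k}/\sigma_{v,k}^2\le\kappa\lambda I_M,\qquad \lambda L^2\ge1.$$
*Agent $k$ knows $\lambda$, $L$ and $\sigma_{v,k}$.* □

### 2.1. Network and Strategies

**Assumption 2 (Connected Network).** *The agents lie on a known connected undirected graph of diameter $D$. They have private randomness and a shared random source $\omega$, both independent of the data.* □

At each time, each agent may send a finite binary string to its neighbors or stay silent. It then produces an estimate $w_{k,i}$. Messages and estimates are arbitrary functions of what the agent has seen so far. We write $B_T$ for the total number of bits sent up to time $T$. We write $\Pi_T$ for the transcript, which records who sent what and when.

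### 2.2. Adaptation and Bit-Rate

**Definition 1 (Adaptive Strategy).** *Fix a constant $A$. A strategy is $(n,G)$-adaptive if, for every trajectory, every agent $k$ and every $i\ge n$,*
$$\mathbb E\|w_{k,i}-w_i^o\|^2\le A\left(\frac{M}{\lambda Gn}+\max_{i-n<j\le i}\|w_j^o-w_i^o\|^2\right).\tag{2}$$

The *adaptation time* $n$ plays the role of the inverse step-size. The number $G$ is the *cooperation gain*: $G=1$ corresponds to a lone agent with $n$ samples, and $G=N$ to a fusion center with all $Nn$ samples.

**Definition 2 (Steady-State Bit-Rate).** *For the constant trajectory $w_i^o=w^o$, and with entropy in bits, let*
$$X(w^o)=\limsup_{T\to\infty}\frac1T\max\{\mathbb EB_T,\;H(\Pi_T\mid\omega)\}.\tag{3}$$
*The optimal rate $X^\star$ is the infimum of $\sup_{w^o}X(w^o)$ over $(n,G)$-adaptive strategies.*

The entropy term charges for information carried by silence and timing. It is redundant when messages are prefix-free and the past transcript determines who speaks.

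**Assumption 3 (Operating Range).** *The gain $G$ is an integer and, for a sufficiently large $C_0=C_0(\kappa,A)$,*
$$\max\{C_0,\log N\}\le G\le N,\qquad n\ge C_0\big(M+D\log(NM)+\log(\lambda L^2)\big).\quad\square$$

The condition on $n$ corresponds to a small step-size. Throughout, we use
$$V=\min\Big\{G,\frac{G^2}{M}\Big\},\qquad r^2=\frac MG,\qquad \xi=\frac{\sqrt M}{G},\qquad \psi=\xi^2+\xi\sqrt{\log N}.\tag{4}$$
Since $G\ge\log N$, the conditions $V\ge\log N$ and $\xi^2\log N\le1$ are equivalent.

### 2.3. The ATTC Strategy

We now describe an Adapt-Test-Then-Combine (ATTC) strategy. Number the agents in breadth-first order from agent 1. The first $K$ agents then form a subtree of depth at most $D$.

A *rounded sum over $K$ agents* is computed as follows. Agent 1 sends a wake-up bit down this subtree. Each of the $K$ agents rounds every entry of its input to an adjacent integer, independently and without bias. Partial sums are then passed up the subtree, using a prefix code that spends $O(\log(2+|j|))$ bits on the integer $j$ [18].

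Let $h=\lfloor n/9\rfloor$ and $\alpha=\lambda h/2$. Time is divided into blocks, each made of three parts of $h$ instants. All agents hold a common *reference* $\bar w$, and agent 1 keeps a *counter*. Both start at zero. The data of a block are processed during the next block, and the resulting reference is every agent's estimate throughout the block after that.

— *Adaptation step.* For each part separately, agent $k$ stacks the rows $u_{k,i}^\top/\sigma_{v,k}$ in a matrix $U$. If $U^\top U\ge\alpha I_M$, it computes the least-squares estimate $\hat w_k$ and sets
$$z_k=\sqrt\alpha\,(\hat w_k-\bar w)+\text{independent }\mathcal N\big(0,I_M-\alpha(U^\top U)^{-1}\big)\text{ noise}.\tag{5}$$
Otherwise it draws $z_k\sim\mathcal N(0,I_M)$. Given the regressors and $\bar w$, the vector $z_k$ is Gaussian with covariance $I_M$.

— *Alarm step* (first part; used only if $V<\log N$). Define $\tau_0$ by $\mathbb P(\|\theta+g\|>\tau_0)=1/N$, where $\|\theta\|=3r$ and $g\sim\mathcal N(0,I_M)$. Agent $k$ raises an alarm if $\|z_k\|>\tau_0+\xi$. Nonzero alarm counts are added up along the tree. If there are $q$ alarms, the counter grows by $\min\{(D+\log N)q,N\}$. If $q=0$, the processing of the block ends here.

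— *Test step* (second part). Agent 1 runs the following tests in order and stops at the first one that does not fire.

1. *Energy tests*, with $K=\lceil V\rceil,2\lceil V\rceil,4\lceil V\rceil,\dots$ as long as $K<G$. The test fires if the rounded sum of $(\|z_k\|^2-M)/\sqrt M$ over $K$ agents is at least $100K\xi$. Its *size* is $m=K$.
2. *Sketch tests*, first with $K=G$ and $b=4,8,16,\dots$ as long as $b<M$, then with $b=M$ and $K=G,2G,4G,\dots$ as long as $K\le N$. A fresh uniformly random $b\times M$ matrix $\Omega$ with orthonormal rows is drawn from $\omega$. The test fires if the rounded sum of $\Omega z_k$ over $K$ agents, divided by $K$, has squared norm at least $100b/G$. Its size is $m=Kb$.

Each test that is run adds its size to the counter. If all tests fire, a further $NM$ is added.

— *Combination step* (third part; only if the counter is at least $NM$). Agent 1 obtains the rounded sum of $z_k$ over all agents and divides it by $N$. It rounds each entry to the nearest multiple of $1/\sqrt G$ and sends the result down the tree. Every agent adds this vector, divided by $\sqrt\alpha$, to $\bar w$ and projects onto the ball of radius $L$. The counter is reset to zero.

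There are $O(\log(NM))$ operations. Each has a fixed slot of $O(D)$ instants, so they fit in one block.

The escalation of tests makes false alarms cheap. The counter is a rent-or-buy rule [19]. It discards a reference that is poor enough to provoke costly tests but too good to make them all fire.

## 3. STEADY-STATE PERFORMANCE

The first theorem applies to every strategy. Proofs are given in the appendices.

**Theorem 1 (Converse).** *Under Assumptions 1–3, every $(n,G)$-adaptive strategy satisfies, at every $w^o$ with $\|w^o\|\le L/2$,*
$$X(w^o)\ge\frac cn\,V e^{-C\psi}.\tag{6}$$
*This remains true if every agent hears every message. It also remains true if (2) is replaced by the weaker requirement that, whenever the model equals $w^o$ up to time $i-n$ and $w^o+\delta$ afterwards, with $\|\delta\|\le L/2$,*
$$\mathbb E\|w_{1,i}-w^o-\delta\|^2\le\frac{AM}{\lambda Gn}+10^{-7}\|\delta\|^2.\tag{7}$$

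Requirement (7) accommodates strategies that forget the past exponentially, as constant step-size diffusion does.

**Theorem 2 (Achievability).** *There is $A_0=A_0(\kappa)$ such that, for $A\ge A_0$ and under Assumptions 1–3, the ATTC strategy is $(n,G)$-adaptive and, at every $w^o$,*
$$X(w^o)\le\frac Cn\,\Gamma\,Ve^{-c\psi},\qquad 
\Gamma=\begin{cases}\log(2+D),&V\ge\log N,\\[2pt] \big(1+\frac{D}{\log N}\big)\log(2+D),&V<\log N.\end{cases}\tag{8}$$
*Moreover, if the model changes value at most $J$ times up to time $T$, then*
$$\mathbb EB_T\le\underbrace{C\,\frac Tn\,\Gamma\,Ve^{-c\psi}}_{\text{cost of staying adaptive}}+\underbrace{C(J+1)\,NM\log(\lambda L^2nN)}_{\text{cost of the changes}}.\tag{9}$$

On networks of bounded diameter, the two theorems identify three regimes.

— *Low dimension, $M\le G$.* Here $X^\star\asymp G/n$. A constant number of bits from each of $G$ agents per adaptation time is the right total, whatever the value of $M$.

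— *Intermediate dimension, $G\le M\le G^2/\log N$.* Here $X^\star\asymp G^2/(Mn)$, which *decreases* with $M$. A change that matters adds about $M/G$ to the energy $\|z_k\|^2$, whose fluctuations are of order $\sqrt M$. Hence $G^2/M$ agents suffice to notice it.

— *High dimension, $M>G^2/\log N$.* Here $nX^\star$ lies between $cVe^{-C\psi}$ and $CVe^{-c\psi}$. The rate is attained by letting all agents listen and speak only on rare alarms.

On an arbitrary connected graph, the first two statements hold within a factor $\log(2+D)$. Also, $\log(1/(nX^\star))\asymp M/G^2$ on every connected graph once $M\ge CG^2\log N$, because the exponential then absorbs $\Gamma$ and $V$.

## 4. ILLUSTRATIVE EXAMPLES

The examples below follow from Theorems 1 and 2 for networks of bounded diameter.

First, require centralized accuracy, $G=N$, and let $M=N^p$ with $p$ fixed and $N$ large. The table gives the number of bits per adaptation time.

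| Dimension | One full exchange | Optimum $nX^\star$ |
|---|---|---|
| $0\le p\le1$ | $N^{1+p}$ | $\Theta(N)$ |
| $1<p<2$ | $N^{1+p}$ | $\Theta(N^{2-p})$ |
| $p=2$ | $N^3$ | $\exp(-\Theta(\sqrt{\log N}))$ |
| $p>2$ | $N^{1+p}$ | $\exp(-\Theta(N^{p-2}))$ |

Second, fix a steady-state budget of $X$ bits per iteration, as in [2], with $nX\ge C\log N$. Solving $V\asymp nX$ for $G$ shows that the smallest attainable error level $M/(\lambda Gn)$ in (2) has order
$$\underbrace{\frac{M}{\lambda Nn}}_{\text{centralized error}}+\underbrace{\frac{M}{\lambda n\,\max\{nX,\sqrt{nXM}\}}}_{\text{unavoidable compression loss}}.\tag{10}$$
This is the counterpart, for the best strategy, of the decomposition obtained for ACTC in [2].

The way ATTC spends the budget also differs from the logarithmic perturbation of a uniform allocation found in [2]. In the intermediate regime, only $\lceil G^2/M\rceil$ agents are polled in every block, and each reports one number. The other agents speak only after a test fires or during a combination step.

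## 5. CONCLUSION

For Gaussian regression with a common model, the steady-state bit-rate of an adaptive network is set by the cost of detecting a change. The larger cost of estimation need only be paid, in amortized terms, when the model moves.

Our bounds concern orders of magnitude, and the constants, including $A_0$, are large. We do not know whether the network factor $\Gamma$ is necessary. The accuracy guarantee (2) covers continual drift, but (9) promises savings only when changes are infrequent. Agent-dependent models, singular local covariances and operation without shared randomness remain open.

## APPENDIX A. STANDARD FACTS

Below, $g$ is a standard Gaussian vector.

**(F1)** A chi-square variable with $d$ degrees of freedom and noncentrality $\nu$ has variance $2d+4\nu$ and increases stochastically with $\nu$. It exceeds $d+\nu+2\sqrt{(d+2\nu)t}+2t$ with probability at most $e^{-t}$ [20]. Also, $\mathbb P(\chi_d^2\le td)\le(et)^{d/2}$ by Chernoff's bound.

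**(F2)** For $p\ge M$, the singular values of a $p\times M$ standard Gaussian matrix all lie within $\sqrt M+t$ of $\sqrt p$, with probability at least $1-2e^{-t^2/2}$ [21].

**(F3)** If $f$ is $K$-Lipschitz, then $\mathbb Ee^{t(f(g)-\mathbb Ef(g))}\le e^{t^2K^2/2}$ [22]. By Jensen's inequality, conditioning on an event of probability $e^{-\ell}$ therefore moves the mean of $f(g)$ by at most $K\sqrt{2\ell}$.

**(F4)** Let $f$ be 1-Lipschitz, let $f(g)$ have no atoms, and let $\mathbb P(f(g)>y)=\bar\Phi(x)$. Gaussian isoperimetry [22] gives, for $u\ge0$,
$$\mathbb P(f(g)>y+u)\le\bar\Phi(x+u),\qquad \mathbb P(f(g)>y-u)\ge\bar\Phi(x-u).$$
A change of variables gives $\bar\Phi(x+u)\le\bar\Phi(x)e^{-xu-u^2/2}$.

**(F5)** For $\rho$-correlated standard Gaussian vectors $g,g'$ with $\rho\ge0$, hypercontractivity [23] gives $\mathbb P(g\in S,g'\in S)\le\mathbb P(g\in S)^{2/(1+\rho)}$.

**(F6)** If $\varepsilon\in\mathbb R^b$ satisfies $\mathbb Ee^{x^\top\varepsilon}\le e^{\sigma^2\|x\|^2/2}$ for all $x$, then $\mathbb P(\|\varepsilon\|^2>\sigma^2(2b+3t))\le e^{-t}$ [24].

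**(F7)** For $\Omega$ as in Sec. 2.3 with $b<M$, and for $x\ne0$, the ratio $M\|\Omega x\|^2/(b\|x\|^2)$ has mean 1. It exceeds 5 with probability at most $e^{-b}$, and it is below $t$ with probability at most $(et)^{b/2}$ [25].

## APPENDIX B. PROOF OF THEOREM 1

We first treat a single window in a Gaussian location model. Accuracy is required after a random change, while entropy is charged only when there is no change.

**Lemma 1.** *Let $0<s\le1$, $N\ge2$ and $\beta=s+Ms^2$. Agent $k$ holds $z_k=\theta+g_k$, with independent $g_k\sim\mathcal N(0,I_M)$. The agents run an interactive protocol with transcript $\Pi$, which is deterministic given an independent shared variable $\Xi$. Agent 1 outputs $\hat\theta(\Xi,z_1,\Pi)$. Suppose that, for $\theta\sim\mathcal N(0,sI_M)$,*
$$\mathbb P\big(\|\hat\theta-\theta\|^2\le10^{-5}sM\big)\ge0.9.\tag{11}$$
*Then, when the protocol is run with $\theta=0$,*
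$$H(\Pi\mid\Xi)\ge\frac c\beta\exp\Big(-C\big(Ms^2+s\sqrt{M\log N}+s\log N\big)\Big).\tag{12}$$

*Proof.* Write $\gamma_\theta=\mathcal N(\theta,I_M)$ and $\gamma=\gamma_0$. Each message depends only on its sender's input, on $\Xi$ and on earlier messages. Hence, given $\Xi$, the inputs that produce $\Pi$ form a product set $S_1\times\dots\times S_N$. Put
$$\ell_k=-\log\gamma(S_k),\qquad\Lambda_k=\frac{\gamma_\theta(S_k)}{\gamma(S_k)},\qquad\Lambda_I=\prod_{k\in I}\Lambda_k.$$
Let $Q_I$ be the law under which $\theta\sim\mathcal N(0,sI_M)$ and only the inputs of the agents in $I$ are shifted by $\theta$. Set $Q=Q_\emptyset$ and $P=Q_{\{1,\dots,N\}}$. On $(\theta,\Xi,\Pi)$, the law $Q_I$ has density $\Lambda_I$ with respect to $Q$. Expectations below are under $Q$. In nats, the entropy in (12) equals $\sum_k\mathbb E\ell_k$.

*Step 1: the transcript must reveal the change.* Under $Q_{\{1\}}$, the posterior of $\theta$ given all inputs is Gaussian with covariance $\frac s{1+s}I_M$. A ball of given radius has the largest posterior mass when it is centered at the mean. By (F1), the event in (11) thus has $Q_{\{1\}}$-probability at most $(2e\cdot10^{-5})^{M/2}\le0.01$.

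On $(\theta,\Xi,\Pi,z_1)$, the density of $P$ with respect to $Q_{\{1\}}$ is $\Lambda'=\Lambda_{\{2,\dots,N\}}$. Hence (11) gives $0.9\le P(\Lambda'>10)+0.1$. Markov's inequality gives $Q(\Lambda'>10)\le0.1$. So $P$ and $Q$ are at total variation distance at least $0.7$ on $(\theta,\Xi,\Pi)$.

Let $F(I)=\mathbb E(\sqrt{\Lambda_I}-1)^2$. By the Cauchy–Schwarz inequality, $F(\{1,\dots,N\})\ge0.49$.

*Step 2: decomposition over the agents.* This argument is from [9, 17]. Since $\mathbb E\Lambda_I=1$, disjoint sets $I,I'$ satisfy $\mathbb E(\sqrt{\Lambda_I}-\sqrt{\Lambda_{I'}})^2=F(I\cup I')$. For disjoint $I_1,\dots,I_p$, it follows that
$$\sum_{j<j'}F(I_j\cup I_{j'})\le p\sum_jF(I_j).$$
For even $p$, average over perfect matchings. Some way of merging the sets in pairs then multiplies $\sum_jF(I_j)$ by at most $p/(p-1)$. Start from the singletons, padded with empty sets to a power of two, and iterate. As $\prod_{j\ge1}(1-2^{-j})^{-1}<4$, we obtain
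$$\sum_k\mathbb E(\sqrt{\Lambda_k}-1)^2\ge0.1.\tag{13}$$

*Step 3: information about the energy.* Fix $k$ and drop the index. Averaging $\gamma_\theta$ over $\theta$ gives $\tilde\gamma=\mathcal N(0,(1+s)I_M)$, whose density with respect to $\gamma$ is
$$f(z)=(1+s)^{-M/2}\exp\Big(\frac{s\|z\|^2}{2(1+s)}\Big).$$
Take $t\ge2$ and $a=Ms^2/4+s\sqrt{Mt}+st$. Under $\tilde\gamma$ we have $\log f\le\frac s2(\chi^2_M-M)+Ms^2/4$. So (F1) gives $\tilde\gamma(f>e^a)\le e^{-t}$, and $f^*=\min\{f,e^a\}$ satisfies $\int(f-f^*)\,d\gamma\le e^{-t}$.

On the ball $\{f\le e^a\}$ we have $s\|z\|^2/(1+s)\le2a+Ms$, so that
$$\|\nabla f\|^2\le e^{2a}(2as+Ms^2)\le2e^{3a}\beta.$$
This also bounds the squared Lipschitz constant of $f^*$.

Let $\bar\Lambda=\tilde\gamma(S)/\gamma(S)$ and $\Lambda^*=\int_Sf^*d\gamma/\gamma(S)$. These are the conditional means of $f(z_k)$ and $f^*(z_k)$ given $(\Xi,\Pi)$. Therefore $\mathbb E\bar\Lambda=1$, $\Lambda^*\le e^a$ and $\mathbb E(\bar\Lambda-\Lambda^*)\le e^{-t}$. By (F3), $(\Lambda^*-\int f^*d\gamma)^2\le4e^{3a}\beta\ell$. Consequently,
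$$\mathbb E(\sqrt{\bar\Lambda}-1)^2\le2\mathbb E(\bar\Lambda-\Lambda^*)+2\mathbb E(\Lambda^*-1)^2\le C\big(e^{3a}\beta\,\mathbb E\ell+e^{-t}\big).\tag{14}$$

*Step 4: information about the direction.* Under $Q$, the vector $\theta$ is independent of $S$. Write $\mathbb E_\theta$ for the average over $\theta$ alone, and let $\tilde\ell=-\log\tilde\gamma(S)$. Two independent noisy copies of $\theta$ have law $\tilde\gamma$ and correlation $s/(1+s)$. So (F5) gives $\mathbb E_\theta(\Lambda/\bar\Lambda-1)^2\le e^{2s\tilde\ell}-1$, and hence
$$\mathbb E_\theta(\sqrt\Lambda-\sqrt{\bar\Lambda})^2\le\bar\Lambda\min\{2,e^{2s\tilde\ell}-1\}\le4\bar\Lambda\min\{1,s\tilde\ell\}.\tag{15}$$

We claim that $\tilde\ell\le7e^a\ell+2e^{-t}$ whenever $\bar\Lambda\ge1/4$. Indeed, $\tilde\gamma(S^c)\le e^a\ell+e^{-t}$. If the right side is at most $1/2$, then $\tilde\ell\le2\tilde\gamma(S^c)$ proves the claim. Otherwise $e^a\ell\ge1/4$, and $\tilde\ell\le\ell+\log4\le7e^a\ell$.

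When $\bar\Lambda<1/4$, we have instead $\bar\Lambda\le(1-\sqrt{\bar\Lambda})^2$. Using $\bar\Lambda\le e^a+(\bar\Lambda-\Lambda^*)$, we get in all cases
$$\bar\Lambda\min\{1,s\tilde\ell\}\le(1-\sqrt{\bar\Lambda})^2+7e^{2a}s\ell+(\bar\Lambda-\Lambda^*)+2e^{-t}\bar\Lambda.$$
With (14) and (15), this yields $\mathbb E(\sqrt{\Lambda_k}-1)^2\le C_1(e^{3a}\beta\,\mathbb E\ell_k+e^{-t})$ for an absolute constant $C_1\ge1$. Sum over $k$, choose $t=\log(20C_1N)$, and apply (13). This proves (12). ∎

*Proof of Theorem 1.* Requirement (2) implies (7), so we assume only (7). Fix a window $(i-n,i]$, and let $\alpha'=2\kappa\lambda n$. Let $U_k$ stack the rows $u_{k,j}^\top/\sigma_{v,k}$ of the window. By (F2), $U_k^\top U_k\le\alpha'I_M$ for all $k$, except with probability at most $2Ne^{-cn}\le0.01$.

We simulate the window from the inputs $z_k$ of Lemma 1. Let $\Xi$ contain $\omega$, all private randomness, all earlier data (generated under $w^o$), the matrices $U_k$, and independent vectors $g_k'\sim\mathcal N(0,I_n)$. Agent $k$ generates its vector of normalized residuals $(d_{k,j}-u_{k,j}^\top w^o)/\sigma_{v,k}$ as
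$$U_kz_k/\sqrt{\alpha'}+(I_n-U_kU_k^\top/\alpha')^{1/2}g_k'$$
if $U_k^\top U_k\le\alpha'I_M$, and as $g_k'$ otherwise.

For $\theta=0$, this reproduces the constant model exactly. For general $\theta$, it reproduces the jump $\delta=\theta/\sqrt{\alpha'}$ whenever all the matrices obey the bound.

Run the strategy and set $\hat\theta=\sqrt{\alpha'}(w_{1,i}-w^o)$. Take $s=10^7\kappa A/G$, which is at most 1 by Assumption 3. Then $\mathbb P(\|\delta\|>L/2)\le2M/n\le0.01$. By (7), the expectation of $\|\hat\theta-\theta\|^2$ outside the two exceptional events is at most
$$2\kappa AM/G+10^{-7}sM=3\cdot10^{-7}sM.$$
Markov's inequality now gives (11).

Since $\beta\le C/V$ and $s\log N\le C$, Lemma 1 shows that, under the constant model, the messages of the window have entropy at least $cVe^{-C\psi}$ given $\Xi$. The variable $\Xi$ determines $\omega$ and $\Pi_{i-n}$, so the same bound holds given only these two. The chain rule over consecutive windows proves (6). ∎

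## APPENDIX C. PROOF OF THEOREM 2

Let $Y$ be the increase of the counter in one block. The test sizes $m_1,m_2,\dots$ form at most three geometric progressions of ratio 2. They satisfy $m_1\le4\lceil V\rceil$ and $m_{j+1}\le8m_j$, and the last one lies in $(NM/2,NM]$. Hence $\sum_j1/m_j\le C$ and $Y\le CNM$.

**Lemma 2.** *Suppose that in each part $z_k=\theta_k+g_k$, where the $\theta_k$ are deterministic and may differ between parts, and all the $g_k$ are independent standard Gaussian vectors.*

*(a) If all $\|\theta_k\|\le3r$, then $\mathbb EY\le\bar Y$. Here $\bar Y=CV$ if $V\ge\log N$, and $\bar Y=C(D+\log N)e^{-c\psi}$ otherwise.*

*(b) If all $\|\theta_k-\theta\|\le\|\theta\|/2$ for some $\theta\ne0$, then the probability that no combination takes place is at most $Cr^2/\|\theta\|^2$.*

*Proof.* Regard the outcome of every test as defined, whether or not the test is run. In (b), put $\rho=\|\theta\|^2/(4r^2)$. Every $\theta_k$, and every average of them, then has squared norm at least $\rho r^2$. We may assume that $\rho$ exceeds a large constant. We use repeatedly that $r^2=\xi\sqrt M$.

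*Energy tests.* These occur only if $M>G$, so $r\ge1$ and $\xi^2=1/V$. The sum $\sum_{k\le K}\|z_k\|^2$ is chi-square with $KM$ degrees of freedom and noncentrality $\nu=\sum_{k\le K}\|\theta_k\|^2$.

In case (a), apply (F1) with $t=K\xi^2$. The unrounded statistic exceeds $20K\xi$ with probability at most $e^{-K/V}$. By Hoeffding's inequality, the rounding errors add more than $K\xi$ with probability at most $e^{-2K/V}$. So the test fires with probability at most $2e^{-K/V}$.

In case (b), $\nu\ge\rho Kr^2$. The rounded statistic times $\sqrt M$ has mean $\nu$ and variance at most $\frac94KM+4\nu$. By Chebyshev's inequality, the test fails to fire with probability at most $9V/(\rho^2K)+16/(\rho K)$. These bounds sum over $K$ to at most $C/\rho$.

*Sketch tests.* The statistic is $\Omega\bar\theta+\varepsilon$, where $\bar\theta$ is the average of $\theta_1,\dots,\theta_K$. By Hoeffding's lemma for the rounding errors, $\varepsilon$ satisfies (F6) with $\sigma^2=5/(4K)$. Since $K\ge G$,
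$$\mathbb P(\|\varepsilon\|^2>7tb/G)\le e^{-tm/G}\qquad(t\ge1).\tag{16}$$

In case (a), $\|\Omega\bar\theta\|^2\le45b/G$ holds surely if $b=M$. If $b<M$, it fails with probability at most $e^{-b}=e^{-m/G}$, by (F7). As $\sqrt{45}+\sqrt7<10$, the test fires with probability at most $2e^{-m/G}$.

In case (b), the test fires if $\|\Omega\bar\theta\|^2\ge\sqrt\rho\,b/G$ and $\|\varepsilon\|^2\le\sqrt\rho\,b/(4G)$. By (F7) and (16), it fails to fire with probability at most
$$(e/\sqrt\rho)^{b/2}\,\mathbf 1\{b<M\}+e^{-\sqrt\rho\,m/(28G)}.$$
Since $b\ge4$ whenever $b<M$, these bounds also sum to at most $C/\rho$.

*Cost of the test step in case (a).* If this step is reached, its expected contribution to $Y$ is at most
$$m_1+8\sum_jm_j\,\mathbb P(\text{tests }1,\dots,j\text{ all fire}).$$
Let $K_0=\lceil V\rceil$. The energy tests contribute at most $CK_0$. If there are none, then $K_0=G$, and the sketch tests contribute at most $CG$.

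Otherwise the last energy test has $K\ge G/2$. For a sketch test of size $m$, take the geometric mean of the two available bounds. The probability in the sum is then at most $2e^{-G/(4K_0)}e^{-m/(2G)}$, so the sketch tests contribute at most $CGe^{-G/(4K_0)}\le CK_0$.

The total is at most $C\lceil V\rceil$. This proves the lemma when $V\ge\log N$.

*Alarms.* Now let $V<\log N$, so that $\xi^2\log N>1$ and $M\ge G\ge\log N$. Define $x$ by $\bar\Phi(x)=1/N$, and note that $x\ge c\sqrt{\log N}$.

In case (a), (F1) and (F4) give $\mathbb Eq\le N\bar\Phi(x+\xi)\le e^{-c\psi}$. The tests use independent data, so $\mathbb EY\le(D+\log N+C\lceil V\rceil)\,\mathbb Eq$. This proves (a).

For (b), it remains to show that $\mathbb P(q=0)\le C/\rho$. By monotonicity we may take $\|\theta_k\|^2=\rho r^2$. Put $\tau=\tau_0+\xi$. By (F1), $\tau_0^2\le M+9r^2+C\sqrt{M\log N}$. Since $\sqrt{M\log N}\le r^2\log N$, we obtain
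$$\tau\le C\sqrt M,\qquad\tau^2-M\le C_2r^2\log N.$$

If $\rho\ge2C_2\log N$, apply Chebyshev's inequality to a single agent. It gives $\mathbb P(q=0)\le8/(\rho\xi)^2+16/(\rho r^2)\le C/\rho$.

Suppose instead that $\rho<2C_2\log N$. For a unit vector $e_1$, let $R_0=\|3re_1+g\|$ and $R=\|\sqrt\rho\,re_1+g\|$. Given $R_0$, the event $3r+e_1^\top g\ge0$ has probability at least $1/2$. On that event,
$$R^2\ge R_0^2+(\sqrt\rho-3)^2r^2\ge R_0^2+\rho r^2/2.$$
For large $\rho$, we have $\rho r^2/(4\tau)-\xi\ge u$ with $u=c\rho\xi$. By (F4), each agent's alarm probability $p$ therefore satisfies
$$p\ge\tfrac12\,\mathbb P\big(R_0>\tau-\rho r^2/(4\tau)\big)\ge\tfrac12\bar\Phi(x-u).$$
If $u\le x$, then $N\bar\Phi(x-u)\ge e^{xu/2}\ge c\rho$. If $u>x$, then $Np\ge N/4\ge c\rho$. In both cases $\mathbb P(q=0)\le e^{-Np}\le C/\rho$. ∎

The next lemma relates bits to the counter. Some care is needed, because whether a test is run depends on the same data that determine its message lengths.

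Call a block *stationary* if the model has a single value $w$ in it. Its *discrepancy* is $\theta=\sqrt\alpha(w-\bar w)$, where $\bar w$ is the reference before the block is processed. Given the regressors, each $z_k$ then has mean $\theta$ or $0$. Set
$$\mathcal L(\theta)=\log\big((2+D)(2+\xi)(2+\|\theta\|^2/r^2)\big).$$

**Lemma 3.** *In a stationary block, conditionally on the past, the alarm and test steps use at most $C\mathcal L(\theta)\,\mathbb EY$ bits on average. A combination step, given that it occurs, uses at most $CNM\mathcal L(\theta)$ bits on average.*

*Proof.* Consider a rounded sum whose $m$ input entries have mean absolute value $\bar a$. Each entry enters at most $D+1$ partial sums. By concavity, the number of bits is at most
$$Cm\log\big((2+D)(2+\bar a)\big).\tag{17}$$
Likewise, the alarms use at most $C\min\{Dq,N\log(2+D)\}$ bits. This is at most $C\log(2+D)$ times their contribution to $Y$.

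Condition on reaching the test step, an event that is independent of the second part. Let $\rho=\|\theta\|^2/r^2$. For every test we have
$$2+\bar a\le(2+\varsigma)(1+\bar\zeta),$$
where $\bar\zeta$ is the average of $m$ independent, identically distributed nonnegative variables with fourth moment at most $C$. The variables are as follows.

- For an energy test, $\varsigma=(1+\xi)(1+\rho)$. The averaged variables are $|\|g_k\|^2-M|/\sqrt M+|e_1^\top g_k|$, where $e_1$ is a unit vector along $\theta$.
- For a sketch test, $\varsigma=\|\Omega\theta\|/\sqrt b$. The averaged variables are the absolute entries of the vectors $\Omega g_k$.

In both cases $\varsigma$ is independent of the event $E$ that the test is run, and $\mathbb E\varsigma\le(1+\xi)(1+\rho)$. Apply the inequality $(y-m)_+\le y^4/m^3$ to $y=m(\bar\zeta-\mathbb E\bar\zeta)$. Since $\mathbb Ey^4\le Cm^2$,
$$\mathbb E[m\bar\zeta\,\mathbf 1_E]\le Cm\,\mathbb P(E)+C/m.$$
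By (17), the test costs at most $C\mathcal L(\theta)\,m\,\mathbb P(E)+C/m$ bits on average. The terms $C/m$ sum to a constant, which is absorbed because $Y\ge1$ whenever the test step is reached.

The combination step uses fresh data. In both directions, its entries have expected mean absolute value at most $C(1+\sqrt\rho)$, in units of the rounding step. Jensen's inequality and (17) give the stated bound. ∎

*Proof of Theorem 2.*

*Step 1: accuracy.* Fix $i\ge n$, let $w=w_i^o$, and let $\Delta^2$ be the maximum in (2). The estimate at time $i$ results from processing a block contained in $(i-n,i]$. Put $\theta=\sqrt\alpha(w-\bar w)$, with $\bar w$ the reference before that block is processed. This vector is independent of the block's data.

For one agent and one part, let $y$ be the vector with entries $u_{k,j}^\top(w_j^o-w)/\sigma_{v,k}$. If $U^\top U\ge\alpha I_M$, the conditional mean of (5) is
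$$\theta_k=\theta+\sqrt\alpha\,(U^\top U)^{-1}U^\top y,\qquad\text{so that}\qquad\|\theta_k-\theta\|\le\|y\|.$$
The entries of $y$ are independent Gaussians of variance at most $\kappa\lambda\Delta^2$. By (F1) and (F2), except with probability $CNe^{-ch}$, all agents and parts satisfy $U^\top U\ge\alpha I_M$ and $\|y\|^2\le4\kappa\alpha\Delta^2$. The exceptional event contributes at most $CL^2Ne^{-ch}\le M/(\lambda Gn)$ to the error, by Assumption 3.

Condition on $\theta$ and on regressors outside that event. After a combination, the new value $\theta^+$ of $\sqrt\alpha(w-\bar w)$ obeys
$$\|\theta^+\|\le2\sqrt{\kappa\alpha}\,\Delta+\|\varepsilon\|+r/2,\qquad\mathbb E\|\varepsilon\|^2\le\frac{5M}{4N}\le\frac54r^2.\tag{18}$$
Here $\varepsilon$ is the average of the Gaussian and rounding noises, and the projection can only reduce the error.

Without a combination, $\theta^+=\theta$. Either $\|\theta\|^2\le16\kappa\alpha\Delta^2$, or Lemma 2(b) gives $\|\theta\|^2\,\mathbb P(\text{no combination})\le Cr^2$.

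Altogether, $\mathbb E\|\theta^+\|^2\le C(r^2+\kappa\alpha\Delta^2)$ with an absolute constant $C$. Dividing by $\alpha\asymp\lambda n$ proves (2), with $A_0$ depending only on $\kappa$.

*Step 2: transmitted bits.* Consider a run of $T_0$ consecutive blocks over which the model is constant. Cut it into *cycles* after each combination step. Within a cycle the discrepancy is constant, and the values of $Y$ add up to at most $CNM$. By Lemma 3, the expected number of bits in the run is at most
$$CNM\;\mathbb E\sum_{\text{cycles}}\mathcal L(\theta).\tag{19}$$
For the first cycle we use the bound $\mathcal L(\theta)\le\mathcal L_{\max}=C\log(\lambda L^2nN)$, which always holds.

Call a discrepancy *settled* if $\|\theta\|\le3r$. The decision to combine does not depend on the third part of the block. We may therefore use (18) with $\Delta=0$, conditionally on the past and on that decision. By Markov's inequality, the new discrepancy is settled with probability at least $0.8-CNe^{-ch}\ge1/2$. Also $\mathbb E\|\theta^+\|^2\le Cr^2$, which gives $\mathbb E\mathcal L(\theta^+)\le C\mathcal L(0)$.

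Let $Z$ count the combination steps in the run, and let $Z'$ count those that produce a settled discrepancy. Then $\mathbb EZ\le2\mathbb EZ'$. Each of the $Z'$ steps, except perhaps the last, is followed by a complete settled cycle, in which the counter grows by at least $NM$. Lemma 2(a) therefore gives $NM(\mathbb EZ'-1)\le\bar YT_0$, and so
$$NM\,\mathbb EZ\le2NM+2\bar YT_0.\tag{20}$$
Thus (19) is at most $CNM\mathcal L_{\max}+C\mathcal L(0)\bar YT_0$.

Next, $\mathcal L(0)\bar Y\le C\Gamma Ve^{-c\psi}$. If $V\ge\log N$, this holds because $\xi\le1$ and $\psi\le2$. Otherwise, use $\log N\le V\psi^2$ and absorb $\psi^2\log(2+\xi)$ into the exponential.

With $J$ changes, there are at most $J+1$ maximal runs and at most $J$ nonstationary blocks. In a nonstationary block, the formula for $\theta_k$ in Step 1 gives $\mathbb E\|z_k\|^2\le C\lambda L^2n$. By (17) and Jensen's inequality, such a block costs at most $CNM\mathcal L_{\max}$ bits on average, even if every operation is run. Summing over the at most $CT/n$ processed blocks proves (9).

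*Step 3: entropy.* Let the model be constant. Given $\omega$, the transcript can be recovered from the following description of each block:

- an indicator of whether any alarm was raised (only if $V<\log N$);
- the set of agents that raised alarms, if it is nonempty, in at most $C\min\{q\log N,N\}$ bits;
- the coded messages of the tests that were run, and one bit for each outcome;
- the coded messages of the combination step, if there was one.

Given the indicators, the other items form a prefix-free description. Its expected length obeys the bound of Step 2, because the added bits are at most $CY$ per block.

It remains to bound the entropy of the indicators. A block with an alarm has $Y\ge(D+\log N)/2$. By (20), $\mathbb E\sum Y\le C(NM+\bar YT_0)$. So the long-run average probability that a block contains an alarm is at most $Ce^{-c\psi}$.

The binary entropy of $p$ is at most $2\sqrt p$ bits. By concavity, the indicators contribute at most $Ce^{-c\psi/2}$ bits per block. Since $V\psi^2\ge1$ in this regime, this is within (8) after decreasing $c$. Together with (9) for $J=0$, this proves (8). ∎
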